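# Do Coherent Dictionaries Need Layer-Wise Weights?

Claude

*Autonomous unpublished manuscript*

## Abstract

Unfolding iterative hard thresholding (IHT) gives a deep network whose layers share one set of weights. Xin, Wang, Gao and Wipf proved that suitable shared weights recover $k$-sparse vectors whenever the dictionary can be preconditioned to have a small restricted isometry constant. They argued that dictionaries with clustered columns require layer-wise weights instead.

We show that one shared layer of the same form, retaining $11k+10$ entries rather than $k$, works on every dictionary in which any $38k+30$ columns are linearly independent. From one fixed initial vector, it converges to every $k$-sparse signal whose nonzero magnitudes lie in a prescribed range. From zero it does the same, except possibly for supports lying entirely inside a chosen set of $26k+20$ columns. The independence assumption is optimal up to a constant factor, although the required depth is enormous.

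We also locate the limit of fast recovery. For random dictionaries in $\mathbb R^n$ made of sufficiently many pairs of columns with radius $\epsilon$, a shared layer can halve the error at each step precisely when $\epsilon$ exceeds $\sqrt{k/n}$, up to a logarithmic factor.

## 1. Introduction

Consider the problem
$$\min_x\|x\|_0\quad\text{s.t.}\quad y=\Phi x, \tag{1}$$
where $\Phi\in\mathbb R^{n\times m}$ is a known dictionary with $m>n$. If any $2k$ columns are linearly independent, a feasible $k$-sparse $x^*$ is the unique solution. Guarantees for IHT ask for much more: small sets of columns must be nearly orthogonal (Blumensath and Davies, 2009).

Building on Gregor and LeCun (2010), Xin et al. (2016) asked how much of this gap can be closed by learning the weights of an unfolded algorithm. They showed that a shared layer can precondition the rows and columns of $\Phi$, which removes low-rank sources of coherence. For dictionaries with many tight clusters they designed a gated network with layer-dependent weights. They argued, without a lower bound, that shared weights should fail there.

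The other guarantees we know for thresholding layers also depend on quantitative conditioning. Non-symmetric weights have been analyzed under cross-coherence (Schnass and Vandergheynst, 2008) and restricted biorthogonality (Lee et al., 2013). Learned soft-thresholding networks have been analyzed under incoherence (Chen et al., 2018; Liu et al., 2019). Retaining more than $k$ entries helps IHT and its variants, but the number required grows with a restricted condition number (Jain et al., 2014; Axiotis and Sviridenko, 2022).

Results free of such assumptions concern other models. Bamberger et al. (2023) use ReLU networks with no bound on the width. Chandrasekaran et al. (2025) obtain small prediction error on random supports. General recurrent networks can simulate algorithms (Siegelmann and Sontag, 1995), but they have freely wired hidden units. The layer studied here has none: its entire state is the estimate of $x^*$, and its update is a linear function of the residual.

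### 1.1 Paper Overview

Section 2 fixes the network model. Section 3 determines how tight pairs of columns can be if the convergence rate of Xin et al. is to be preserved. Section 4 drops the requirement on the rate and gives the main construction. Section 5 concludes, and the proofs appear in the Appendix.

### 1.2 Summary of Contributions

- For a shared layer retaining $O(k)$ entries and signals of bounded dynamic range, we replace the restricted isometry assumption by linear independence of any $O(k)$ columns. This holds from a fixed initial vector, and from zero for all supports not contained in a chosen set of $O(k)$ columns.
- On random paired dictionaries, we prove a lower bound on the radius at which any weights can halve the error. A simple shared layer attains it up to a logarithmic factor, in a regime where no preconditioner gives a small restricted isometry constant.

## 2. IHT Networks with Shared Weights

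Let $H_K$ keep $K$ entries of largest magnitude and discard the others, with ties broken arbitrarily. Unmarked norms are Euclidean or spectral. We study the iteration
$$x^{(t+1)}=H_K\big[x^{(t)}+\Gamma\,(y-\Phi Dx^{(t)})\big], \tag{2}$$
where $\Gamma\in\mathbb R^{m\times n}$ and the invertible diagonal matrix $D$ are the same in every layer. The estimate of $x^*$ is $Dx^{(t)}$. With $K=k$, this is the form that Xin et al. (2016, Section 3) derive by requiring sparse solutions to be fixed points and allowing column scaling.

Write $\delta_k[\cdot]$ for the restricted isometry constant, and set $\delta_k^*[\Phi]=\inf_{W,D}\delta_k[W\Phi D]$. Their guarantee assumes $\delta^*_{3k}[\Phi]<1/\sqrt{32}$. It provides weights such that, from $x^{(0)}=0$,
$$\|x^{(t)}-D^{-1}x^*\|\le 2^{-t}\|D^{-1}x^*\|\quad\text{for all $k$-sparse }x^*. \tag{3}$$

## 3. Analysis at a Prescribed Convergence Rate

We begin with the simplest instance of their clustered dictionary model. Column normalization is omitted, since it can be absorbed into $D$.

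**Definition 1 (Paired Dictionary).** Let $k\ge2$ be even, $c\ge128n$ and $0<\epsilon\le1/16$. Let $U,A_1,A_2\in\mathbb R^{n\times c}$ have unit columns, and put $A=[A_1,A_2]$. Suppose that
$$\sigma_n(U)\ge\tfrac12\sqrt{c/n},\qquad \|A\|\le2\sqrt{c/n},\qquad \delta\triangleq\delta_{6k}\big([U,A]\big)<1,$$
where $\sigma_n$ is the $n$-th singular value. Then $\Phi=[U+\epsilon A_1,\ U+\epsilon A_2]$ is a paired dictionary of radius $\epsilon$.

Independent uniformly random unit columns satisfy these conditions with high probability once $c/n$ and $n/(k\log c)$ exceed absolute constants. In that case $\delta=O(\sqrt{k\log(c)/n})$ (Vershynin, 2012).

**Proposition 2.** For a paired dictionary, the following hold.

1. $\delta_2^*[\Phi]\ge1-144\epsilon^2$.
2. If $\epsilon\ge8\delta$, then (3) holds with $\Gamma=A^\top/\epsilon$, $D=I$ and $K=k$.
3. If $\epsilon<\frac1{48}\sqrt{k/n}$, then (3) fails for every $\Gamma$, $D$ and $K\ge k$.

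Thus general shared weights can retain the rate $2^{-t}$ even as $\delta_2^*[\Phi]$ tends to one. Part 2 applies the biorthogonality argument of Lee et al. (2013). Part 1 is in the spirit of Cahill et al. (2016), who separated the null space property from restricted isometry under row operations.

The obstruction in part 3 concerns speed. It leaves open whether a shared layer can converge more slowly on tighter clusters.

## 4. Analysis without a Prescribed Convergence Rate

For $0<\rho<1$, let $\mathcal X(k,\rho)$ be the set of vectors with at most $k$ nonzeros, each of magnitude in $[\rho,1]$. Up to scale, the basic experiment of Xin et al. uses $\rho=1/5$.

**Theorem 3.** Let $k\ge1$, $0<\rho<1$ and $K=11k+10$. Suppose $n\ge38k+30$ and any $38k+30$ columns of $\Phi$ are linearly independent. Fix any set $\mathcal R$ of $26k+20$ column indices. Then there exist $\Gamma$, $D$, a vector $x^{\rm init}$, and constants $C_0<\infty$ and $q_0<1$ such that (2), with $y=\Phi x^*$, satisfies
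$$\|Dx^{(t)}-x^*\|\le C_0\,q_0^{\,t}\qquad(t\ge0)$$
in both of the following cases:

1. $x^{(0)}=x^{\rm init}$ and $x^*\in\mathcal X(k,\rho)$.
2. $x^{(0)}=0$, $x^*\in\mathcal X(k,\rho)$, and $\operatorname{supp}x^*\not\subseteq\mathcal R$.

Several remarks put this result in context.

- **The assumption is optimal up to a constant factor.** If some $k$ columns are dependent, two members of $\mathcal X(k,\rho)$ produce the same observation.
- **The number of measurements does not depend on $m$.** A small value of $\delta^*_{3k}$ requires $n=\Omega(k\log(m/k))$, as does uniform recovery by weighted $\ell_1$ minimization (Foucart et al., 2010).
- **Clusters may be arbitrarily tight.** In the clustered model, $\Phi x=Uz+\epsilon Ax$ up to column scaling, with $\|z\|_0\le\|x\|_0$. If any $76k+60$ columns of $[U,A]$ are independent, the theorem applies for every $\epsilon>0$. Coefficients may cancel within a cluster.
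- **The exception at zero is rare when $m\gg k$.** It covers at most a fraction $((26k+20)/m)^k$ of the supports of size $k$.

The construction combines three ideas.

First, after column scaling, the estimation errors on $\mathcal R$ can be read from the residual and made to follow almost any linear recursion. We use some of them as a slowly decaying clock. These coordinates still converge to their true values, because it is their errors that carry the clock.

Second, the clock adds a small, rapid vibration to the other coordinates, and drives *blocker* coordinates that compete for places under $H_K$. A coordinate vibrating more strongly than the blockers behaves as though it were exempt from thresholding. A weaker one cannot enter the support. This reproduces the effect of a gate. The vibration pattern drifts through all candidate supports, and one visit to the correct support outweighs all the other visits. Vibration as a way of modifying a nonlinearity (Zames and Shneydor, 1976) and dense search (Mårtensson, 1985) are classical ideas in control.

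Third, the clock must start from a zero state. We use a linear parity check on a few *starter* coordinates. Thresholding violates the check in the first layer, and the violation loads the clock. It also makes the starters so large that they are subsequently retained, which restores the check.

## 5. Conclusions

For signals of bounded dynamic range, weight sharing does not limit recovery beyond a constant factor in the required spark, provided the layer may retain $O(k)$ entries and start from a fixed vector. In this setting, any further advantage of layer-wise weights must concern depth, precision or trainability.

Theorem 3 is an existence result in exact arithmetic. Its network searches through all supports, so it is not a practical algorithm, and we do not claim that training would find its weights. We have not settled whether $K=k$ suffices, whether one layer can serve all dynamic ranges at once, or whether the exceptional supports at zero can be removed.

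## Appendix

### A.1 Proof of Proposition 2

Put $\Phi_j=U+\epsilon A_j$. Then $\sigma_n(\Phi_1)\ge\frac14\sqrt{c/n}$ and $\|\Phi_1-\Phi_2\|\le3\epsilon\sqrt{c/n}$.

*Part 1.* Every $W$ satisfies $\|W(\Phi_1-\Phi_2)\|_F\le12\epsilon\|W\Phi_1\|_F$. We may assume that $W\Phi$ has no zero column. Some pair $p,p'$ of its columns then has $\|p-p'\|\le12\epsilon\|p\|$, so their cosine $\eta$ satisfies $|\eta|\ge1-144\epsilon^2$.

Column scaling preserves $|\eta|$. For the scaled pair, the coefficient vectors $(1/\|p\|,\pm1/\|p'\|)$ have equal norms, while their images have squared norms $2(1\pm\eta)$. Hence $\delta_2[W\Phi D]\ge|\eta|$.

*Part 2.* We have $\Gamma\Phi-I=(A^\top A-I)+A^\top[U,U]/\epsilon$. Its principal submatrices of order at most $3k$ have norm at most $\delta+\sqrt2\delta/\epsilon\le1/4$.

Let $z$ be the argument of $H_k$, and let $J$ be the union of the supports of $x^*$, $x^{(t)}$ and $x^{(t+1)}$. Since $x^{(t+1)}$ is a best $k$-sparse approximation of $z_J$,
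$$\|x^{(t+1)}-x^*\|\le2\|z_J-x^*\|\le\tfrac12\|x^{(t)}-x^*\|.$$

*Part 3.* Assume (3) at $t=1$. Assign to each pair the smaller of its two values $|D_{ii}|$. Select the $k/2$ pairs with the smallest assigned values. Let $S$ be their $k$ indices, $d$ their largest assigned value, and $\Gamma_S$ the corresponding rows of $\Gamma$.

For $i\notin S$ we have $|D_{ii}|\ge d$, so $\|\Gamma_S\phi_i\|\le\|H_K[\Gamma\phi_i]\|\le3/(2d)$. The selected columns of $\Phi_1$ form a matrix of norm at most 2. The remaining columns therefore have $\sigma_n^2\ge c/(16n)-4\ge c/(32n)$. Summing over them gives
$$\|\Gamma_S\|_F^2\le72n/d^2.$$

Now let $x=(w,-w)$ be supported on $S$. Then $\|\Phi x\|\le2\epsilon\|w\|$, whereas (3) gives
$$\|\Gamma_S\Phi x\|\ge\tfrac12\|D^{-1}x\|\ge\|w\|/(2d).$$
Thus $\Gamma_S$ has $k/2$ singular values of size at least $1/(4\epsilon d)$. Combining the bounds yields $\epsilon^2\ge k/(2304n)$. $\square$

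### A.2 IHT with an External Drive

We first analyze the search when the clock is supplied from outside. Let $E$ have columns indexed by $\mathcal O\subseteq\{1,\dots,m\}$. Assume $\|E\|\le1$ and $\|Ew\|\ge\sigma\|w\|$ for all $3k$-sparse $w$, where $\sigma>0$. For $0<\mu\le1$, any $w$ with $\|Ew\|\ge\sigma\|w\|$ satisfies
$$\|(I-\mu E^\top E)w\|\le q\|w\|,\qquad q=\sqrt{1-\mu\sigma^2}. \tag{4}$$

**The pattern.** Put $\gamma=m^{-2k}/4$ and
$$p_i(s)=(4^k+2)\sum_{l=0}^{2k}(i/m)^l\cos(2\pi\nu_ls),\qquad i\in\mathcal O.$$
Choose $1,\nu_0,\dots,\nu_{2k}$ rationally independent, with the $\nu_l$ so small that each $p_i$ varies by at most $\gamma/2$ on any unit interval.

For $T\subseteq\mathcal O$ with $|T|\le k$, consider the polynomial
$$1+2\gamma-\prod_{j\in T}(\xi-j/m)^2,$$
familiar from the neighborliness of cyclic polytopes. Its coefficients are at most $4^k+2$ in magnitude. At $\xi=i/m$ it equals $1+2\gamma$ if $i\in T$, and otherwise lies in $[2\gamma,1-2\gamma]$.

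By Kronecker's theorem and compactness, the orbit $(j\nu_l \bmod 1)_l$ visits every nonempty open subset of the torus with bounded gaps. Hence there is an $N$ such that, for every such $T$, any $N$ consecutive integers include a $j$ with
$$p_i(s)\ge1+\gamma\ \ (i\in T),\qquad |p_i(s)|\le1-\gamma\ \ (i\notin T),\qquad s\in[j,j+1]. \tag{5}$$

**The drive.** Set $B=(2/\sigma)^{k(N+1)+1}$. For a large integer $1/h$, let
$$\omega=h^4,\quad\theta=h^{14},\quad\mu=h^{17},\quad Q=h^{-34},\quad\lambda=2^{-1/(NQ)}.$$
The vibration is $u_i^{(t)}=\lambda^t\theta\,p_i(t/Q)\cos\omega t$. The blocker vector $b^{(t)}\in\mathbb R^{5k}$ consists of

- $2k$ copies of $\lambda^t\theta\cos\omega t$;
- $2k$ copies of $\lambda^t\theta h^2$;
- $k$ copies of $4(B+1)\lambda^t\cos(\pi t/Q)$, called the *pruning* blockers.

Given a target $v$, put $g^{(t)}=E^\top E(v-x^{(t)})$ and iterate
$$z^{(t)}=x^{(t)}+\mu g^{(t)}+u^{(t)},\qquad x^{(t+1)}=\big(H_{2k}[(z^{(t)},b^{(t)})]\big)_{\mathcal O}. \tag{6}$$

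**Lemma 4.** For all sufficiently small $h$, the following holds. If $v$ is $k$-sparse, $x^{(0)}$ is $2k$-sparse and $\|x^{(0)}-v\|\le1$, then every run of (6) satisfies $\|x^{(t)}-v\|\le2B\lambda^t$.

***Proof.*** Divide time into epochs of $NQ$ steps, and rescale epoch $j$ by $2^j$. The factor $\lambda^t$ becomes a number $\alpha_t\in[1/2,1]$. Write $e^{(t)}=x^{(t)}-v$. It suffices to show that an error of at most 1 at the start of an epoch stays at most $B$ and ends at most $1/2$. Implied constants below do not depend on $h$, $v$ or the epoch.

Put $\beta=h^9$, and let $U^{(t)}$ be the sum of the vibrations in the epoch before step $t$. Partial sums of $\cos\omega t$ are $O(1/\omega)$. The sequence $\alpha_tp_i(t/Q)$ is bounded and has total variation $O(1)$ over the epoch. Summation by parts therefore gives
$$\|U^{(t)}\|_\infty=O(\theta/\omega)\le\beta.$$

*Step 1: The error cannot grow much.* We claim that any two times $t_1\le t_2$ in the epoch satisfy
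$$\|e^{(t_2)}\|\le\tfrac B2\|e^{(t_1)}\|+O(\sqrt h). \tag{7}$$
Since (7) implies $\|e^{(t_2)}\|\le B$, we may assume inductively that this bound holds before $t_2$. Then $\|g^{(t)}\|\le B$, and $|z_i^{(t)}|\le\beta$ whenever $x_i^{(t)}=0$.

Call a step *loud* if it discards an entry of $z^{(t)}$ of magnitude greater than $\beta$, and *quiet* otherwise. Let $n_t=\|x^{(t)}\|_0\le2k$.

At a loud step, all $2k$ retained entries exceed $\beta$ in magnitude. Each is therefore a pruning blocker or a previously nonzero coordinate. The large discarded coordinate was also nonzero, so a pruning blocker is retained and $k\le n_{t+1}<n_t$.

While the pruning blockers exceed $\beta$ in magnitude, a new coordinate can enter only if all of them are retained, which forces $n_{t+1}\le k$. Throughout such a period, $\max(n_t,k)$ is thus nonincreasing, and it falls at each loud step. An epoch has at most $N+1$ such periods, because $\lambda^t|\cos(\pi t/Q)|$ is log-concave between its zeros. Hence there are at most $k(N+1)$ loud steps.

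A loud step retains at least the $k$ largest entries of $z^{(t)}$, so
$$\|e^{(t+1)}\|\le2\|z^{(t)}-v\|\le2\|e^{(t)}\|+O(h). \tag{8}$$

For quiet steps, let $\tilde x^{(t)}$ be $x^{(t)}-U^{(t)}$ soft-thresholded at $3\beta$. Its support lies in that of $x^{(t)}$, and $\|\tilde x^{(t)}-x^{(t)}\|\le4\beta\sqrt m$.

If coordinate $i$ is retained, $x_i-U_i$ changes by $\mu g_i$. If it is discarded, $|x_i-U_i|\le3\beta$ both before and after the step. In either case, $\tilde x_i$ changes by $\mu\eta_ig_i$ for some $\eta_i\in[0,1]$.

Put $\tilde g=E^\top E(v-\tilde x)$. The increase of $\frac12\|E(\tilde x-v)\|^2$ in a quiet step is at most
$$\sum_i\mu\eta_i\big(\tfrac12g_i^2-\tilde g_ig_i\big)\le\tfrac\mu2\|g-\tilde g\|^2\le8m\mu\beta^2.$$
Over an epoch these bounds sum to $8mNQ\mu\beta^2=O(h)$. Since $\tilde x-v$ is $3k$-sparse, a stretch of quiet steps multiplies the error by at most $1/\sigma$ and adds $O(\sqrt h)$. Together with (8) and the count of loud steps, this proves (7).

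*Step 2: The correct pattern acts as a gate.* Let $T=\operatorname{supp}v$, and choose an interval $[jQ,(j+1)Q]$ in the epoch on which (5) holds.

At step $jQ$, the pruning blockers have magnitude at least $2(B+1)$. The $(k+1)$-st largest magnitude in $z$ is at most $\|z-v\|\le B+1$. Thus $n_{jQ+1}\le k$.

For the rest of the interval, define
$$J_t=T\cup\operatorname{supp}x^{(t)},\qquad \vartheta_t=\alpha_t\theta\max(|\cos\omega t|,h^2).$$
At least $2k$ blockers have magnitude $\vartheta_t$, and $\mu B<\gamma\vartheta_t$ for small $h$. By (5), every $i\notin J_t$ has $|z_i^{(t)}|<\vartheta_t$ and is discarded. Hence $J_{t+1}\subseteq J_t$ and $|J_t|\le2k$.

Around the midpoint of the interval there is a window of $\Theta(\theta h^2Q)=\Theta(h^{-18})$ steps on which $4(B+1)|\cos(\pi t/Q)|\le\theta h^2$. In this window no blocker exceeds $\vartheta_t$. Every entry exceeding $\vartheta_t$ lies in $J_t$ and is therefore retained.

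Let $d^{(t)}$ collect the values discarded on $T$ in the window. Consider $i\in T$ and a run of steps with $\cos\omega t\ge h^2$. By (5), each increment $u_i^{(t)}+\mu g_i^{(t)}$ exceeds $\vartheta_t$. Once coordinate $i$ is set to zero, it is consequently retained for the rest of the run. It loses at most $\theta$ during the run. The same holds for runs with $\cos\omega t\le-h^2$.

Any $1/\omega$ consecutive steps meet at most two such runs. They contain $O(h^{-2})$ other steps, each losing at most $\theta h^2$ per coordinate. Thus $\sum\|d^{(t)}\|=O(\theta)$ over any $1/\omega$ consecutive steps of the window.

*Step 3: The error collapses in the window.* Let $P_J$ denote coordinate projection, and put $\bar e^{(t)}=P_{J_t}(x^{(t)}-U^{(t)})-v$. This differs from $e^{(t)}$ by $O(\beta)$ and satisfies
$$\bar e^{(t+1)}=P_{J_{t+1}}(\bar e^{(t)}+\mu g^{(t)})-d^{(t)}.$$
By (4),
$$\|\bar e^{(t+1)}\|\le q\|\bar e^{(t)}\|+\mu\beta\sqrt m+\|d^{(t)}\|.$$
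Sum this over the window, grouping the last term into blocks of $1/\omega$ steps. The final error is at most
$$(B+1)e^{-\Omega(1/h)}+O(\beta)+O(\theta\omega/\mu)=O(h).$$
By (7), the error at the end of the epoch is $O(\sqrt h)\le1/2$. $\square$

### A.3 Proof of Theorem 3

**Step 1: Reserved coordinates.** Partition $\mathcal R$ as follows.

| Set | Role | Size |
|---|---|---|
| $\mathcal C$ | clock | $8k+9$ |
| $\mathcal G$ | starters | $k+1$ |
| $\mathcal B$ | blockers | $5k$ |
| $\mathcal F$ | fillers for the first layer | $K+k$ |

Note that $K=|\mathcal C|+|\mathcal G|+2k$. Let $\mathcal O$ be the complement of $\mathcal R$.

Project $\Phi_{\mathcal O}$ orthogonally away from the range of $\Phi_{\mathcal R}$, and rescale the result to a matrix $E$ of norm one. Since $|\mathcal R|+K+k=38k+30$, there is a $\sigma>0$ with $\|Ew\|\ge\sigma\|w\|$ for every $(K+k)$-sparse $w$.

Choose generic linear functionals $\ell_1,\dots,\ell_{K+k}$ of norm at most one. Any $k$ of them are jointly injective on the span of any $k$ columns of $E$. By compactness, there is a $c_0>0$ such that
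$$\max_{j\in J}|\ell_j(Ev)|\ge c_0\|v\|\qquad(|J|=k,\ \|v\|_0\le k). \tag{9}$$
Fix $h$ small enough for Lemma 4, and also so that $\mu<c_0$ and $2B\mu<\theta h^2$.

Let $f$ range over the $4k+4$ frequencies $\omega$, $\pi/Q$ and $\omega\pm2\pi\nu_l/Q$. Define the clock
$$c^{(t)}=\lambda^t\big(1,\ (2+\cos ft,\ 2+\sin ft)_f\big)\in\mathbb R^{8k+9}.$$
None of its entries vanishes. There are fixed matrices with
$$c^{(t+1)}=Fc^{(t)},\qquad u^{(t)}=M_uc^{(t)},\qquad b^{(t)}=M_bc^{(t)}.$$
Here $F/\lambda$ is similar to an orthogonal matrix, so $\|Fw\|_*=\lambda\|w\|_*$ in a suitable norm.

For the starters, put $\kappa=1+2/(\mu c_0)$ and define the parity check
$$\chi(w)=\frac4{\mu c_0}\sum_{j=1}^{k+1}\kappa^jw_j.$$
Let $S$ be the linear map into $\mathbb R^{k+1}$ whose first $k$ coordinates are $\ell_1,\dots,\ell_k$ and whose last is determined by $\chi\circ S=0$. Choose $r\in\mathbb R^{k+1}$ with no zero entry and $\chi(r)=0$, and a linear functional $\psi$ with $\psi(r)=1$.

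**Step 2: The weights.** Let $D$ equal $\Lambda$ on $\mathcal R$ and 1 on $\mathcal O$. Write $\bar x=D^{-1}x^*$ and $e=x-\bar x$. For parameters $\lambda_0\in[1/2,1)$ and $L\ge1$, define a linear map $\mathcal M$ by
$$
\begin{aligned}
(\mathcal Me)_{\mathcal O}&=(I-\mu E^\top E)e_{\mathcal O}+M_ue_{\mathcal C}/L,\\
(\mathcal Me)_{\mathcal B}&=M_be_{\mathcal C}/L,\\
(\mathcal Me)_{\mathcal F}&=-\mu\big(\ell_j(Ee_{\mathcal O})\big)_{j\le K+k},\\
(\mathcal Me)_{\mathcal C}&=Fe_{\mathcal C}+L\chi(e_{\mathcal G})\,c^{(0)},\\
(\mathcal Me)_{\mathcal G}&=-SEe_{\mathcal O}+\big(\lambda_0\psi(e_{\mathcal G})+L\chi(e_{\mathcal G})\big)r.
\end{aligned}
$$
Then $\mathcal Me-e$ is a linear function of $(Ee_{\mathcal O},e_{\mathcal R})$.

The residual is $y-\Phi Dx=-\Phi_{\mathcal O}e_{\mathcal O}-\Lambda\Phi_{\mathcal R}e_{\mathcal R}$. From it we can compute, linearly, both
$$Ee_{\mathcal O}\qquad\text{and}\qquad e_{\mathcal R}+\Lambda^{-1}\Phi_{\mathcal R}^{+}\Phi_{\mathcal O}e_{\mathcal O}.$$
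Define $\Gamma$ by substituting these two quantities into that linear function. For a sufficiently large $\Lambda=\Lambda(L)\ge L^2$, the argument of $H_K$ in (2) is
$$z=\bar x+\mathcal Me+\zeta,\qquad\|\zeta\|\le\|e_{\mathcal O}\|/L. \tag{10}$$
It remains to choose $\lambda_0$ and then $L$.

**Step 3: A region of convergence.** Set
$$a_1=\|e_{\mathcal O}\|,\quad a_2=\|e_{\mathcal C}\|_*/L,\quad a_3=|\chi(e_{\mathcal G})|,\quad s=\psi(e_{\mathcal G})/L.$$
Primes denote values after one layer. In this step, $C$ denotes constants independent of $L$, $\lambda_0$ and $x^*$.

Outside $\mathcal C\cup\mathcal G$, (10) gives $|z_i-\bar x_i|\le C(a_1+a_2)$. The set $\mathcal C\cup\mathcal G\cup\operatorname{supp}x^*$ has at most $K$ elements. Every discarded entry therefore has magnitude at most $C(a_1+a_2)$.

If this bound is below $\rho/2$, all true entries in $\mathcal O$ are retained, and thresholding cannot increase the error on $\mathcal O$. Equations (4) and (10) then give
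$$
\begin{aligned}
a_1'&\le(q+1/L)a_1+Ca_2,\\
a_2'&\le\lambda a_2+Ca_3+C(a_1+a_2)/L,\\
a_3'&\le Ca_1/L+C(a_1+a_2)\,\mathbb I[\text{a starter is discarded}],\\
|s'-\lambda_0s|&\le a_3+C(a_1+a_2)/L.
\end{aligned}
$$

Fix $\varrho\in(\max(q,\lambda),1)$, and put $V=a_1+w_2a_2+w_3a_3$. Choose $w_2$ and then $w_3$ sufficiently large. For all large $L$, we get $V'\le\varrho V$ if no starter is discarded. In any case $V'\le C_1V$, with $C_1\ge1$ independent of $L$ and $\lambda_0$.

Now set $\Delta=(1-\varrho)/2$ and $\lambda_0=1-\Delta$. There is an $\varepsilon_1>0$, independent of $L$, such that the conditions
$$0<|s|\le1,\qquad V\le\varepsilon_1|s| \tag{11}$$
imply the preceding bounds and also the following two facts.

- $\varrho|s|\le|s'|\le(1-\Delta/2)|s|$.
- If starter $j$ is discarded, then $\big|\bar x_j/(L\lambda_0r_j)+s\big|\le CV\le\Delta|s|/8$.

The second fact follows by inserting $|z_j|\le C(a_1+a_2)$ into (10). The quantity $\bar x_j/(L\lambda_0r_j)$ is constant in time, and $(1+\Delta/8)(1-\Delta/2)<1-\Delta/8$. Hence, while (11) holds, each starter is discarded at most once.

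The ratio $V/|s|$ can therefore increase at no more than $k+1$ steps, each time by a factor of at most $C_1/\varrho$. Suppose that at some time
$$0<|s|<1,\qquad V<\varepsilon_1(\varrho/C_1)^{k+1}|s|. \tag{12}$$
Then (11) holds forever, and $s$ and $V$ decay geometrically. By (10) and the bound on discarded entries, $\|e'\|$ is at most an $L$-dependent constant times $V+|s|$. The whole error, including its part on $\mathcal R$, thus decays geometrically.

**Step 4: Reaching the region.** We show that, for large $L$, (12) holds at a common time $t_0$ for all the runs in the theorem.

Take any sequence $L\to\infty$, with an admissible signal and run for each $L$. Pass to a subsequence along which the case and support are fixed, the signals converge, and the retained set at each layer is eventually constant. Weak inequalities survive limits, so the limiting selections are valid for some tie-breaking. Let $v$ be the limit of $x^*_{\mathcal O}$.

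We first find a time $t_1\in\{0,2\}$ and an $\alpha\neq0$, with $|\alpha|$ uniformly bounded, such that at time $t_1$
$$e_{\mathcal C}/L\to\alpha c^{(0)},\qquad s\to\alpha,\qquad a_3\to0,\qquad \lim\|x_{\mathcal O}-v\|\le|\alpha|, \tag{13}$$
and $x_{\mathcal O}$ is $2k$-sparse.

In case 1, take $\alpha=\sqrt k$. Let $x^{\rm init}$ equal $L\alpha c^{(0)}$ on $\mathcal C$, $L\alpha r$ on $\mathcal G$, and zero elsewhere. Then (13) holds with $t_1=0$.

In case 2, $\|v\|\ge\rho$. Since $\Lambda\ge L^2$, the first argument of $H_K$ tends to $\mu E^\top Ev$ on $\mathcal O$, to $\mu(\ell_j(Ev))_j$ on $\mathcal F$, to $SEv$ on $\mathcal G$, and to zero elsewhere.

By (9), at least $K+1$ fillers have magnitude at least $\mu c_0\|v\|$. Every retained entry is therefore at least this large. The last starter has magnitude at most $\|v\|/(\kappa-1)=\mu c_0\|v\|/2$, so it is discarded. Some other starter has magnitude at least $c_0\|v\|>\mu\|v\|$. It exceeds every entry outside $\mathcal G$ and is retained.

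Let $j$ be the largest index of a retained starter. Then $\alpha=\lim\chi(e^{(1)}_{\mathcal G})$ is uniformly bounded and satisfies
$$|\alpha|\ge\frac4{\mu c_0}\,\kappa^j\Big(\mu c_0-\frac1{\kappa-1}\Big)\|v\|\ge2\|v\|.$$
In the next layer, $z_{\mathcal C}/L\to\alpha c^{(0)}$ and $z_{\mathcal G}/L\to\alpha r$, while all other entries stay bounded. All of $\mathcal C\cup\mathcal G$ is retained, leaving $2k$ places, and $a_3\to0$. Also $\lim\|x^{(2)}_{\mathcal O}\|\le2\mu\|v\|\le\|v\|$. Thus (13) holds with $t_1=2$.

In both cases, induction using (10) shows that $\mathcal C\cup\mathcal G$ is retained at each fixed later layer once $L$ is large. At time $t_1+t$,
$$e_{\mathcal C}/L\to\alpha c^{(t)},\qquad s\to\alpha\lambda_0^t,\qquad a_3\to0.$$
The same induction shows that the limit of $x_{\mathcal O}/\alpha$ follows (6) with target $v/\alpha$. The only extra competitors are the fillers. By Lemma 4, their limiting magnitudes are at most $2B\mu|\alpha|\lambda^t<\theta h^2|\alpha|\lambda^t$. They lie below $2k$ blockers and are discarded.

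Lemma 4 now gives $\lim V\le C|\alpha|\lambda^t$, whereas $\lim|s|=|\alpha|\lambda_0^t$. Since $\lambda<\lambda_0<1$, the limits satisfy the strict inequalities (12) at a time $t_0$ that does not depend on the sequence.

If (12) failed at $t_0$ for arbitrarily large $L$, the failing runs would contradict this conclusion. We may therefore fix one $L$ that works for all admissible runs. The iterates before $t_0$ are uniformly bounded, and Step 3 completes the proof. $\square$
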